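# Dimension Reduction by Learning the Integral Representation of a Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process (GP) regression in which the measure in an integral representation of the covariance is learned by maximizing the marginal likelihood. The measure ranges over all finite measures on a fixed ball, for two families: convolutions with a Gaussian kernel, and stationary kernels with bounded spectrum. We assume a fixed dimension $d$, a bounded regression function, Gaussian noise, and a design density bounded below on a cube. We prove an oracle inequality for the global maximizer, using no penalty or hyperprior and only a floor of $1/n$ on the noise variance. If the regression function is an $s$-Hölder function of $m$ unknown linear projections, the clipped posterior mean has squared error $n^{-2s/(2s+m+1)}$ up to logarithms. This exponent does not involve $d$, and it is exact in the worst case. The same estimator attains the rate $n^{-1/2}$, up to logarithms, on Barron's class. The main tool is a bound, uniform over measures, on the degrees of freedom of the GP by a sublinear power of its log-determinant.

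## 1 Introduction

The covariance of a Gaussian process (GP) is usually fitted by maximizing the marginal likelihood (Rasmussen and Williams, 2006). Consider the regression model

$$y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma_0^2),\qquad i=1,\dots,n, \tag{1}$$

and a covariance with the integral representation

$$\kappa_\mu(x,x')=\int\kappa(x,z)\,\kappa(x',z)\,d\mu(z). \tag{2}$$

This is the process convolution of Higdon (1998). It is also an integral GP in the sense of Tan and Mukherjee (2018), with power $p=1/2$. They keep $\mu$ fixed or empirical, and they bring in the response through a separate sufficient dimension reduction (SDR) step. That step relies on a linearity condition on the covariates (Li, 1991).

We ask what happens when $\mu$ itself is learned and the SDR step is omitted. The hyper-parameter is then infinite dimensional, and overfitting is a real concern. It has been observed for learned spectra (Lázaro-Gredilla et al., 2010) and for deep kernels (Ober et al., 2021).

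The theory of marginal likelihood estimation has mainly been applied to scale and regularity parameters (Szabó et al., 2013; Rousseau and Szabó, 2017). The relevance vector machine (Tipping, 2001) learns a measure supported on the design points. Its likelihood has been analyzed for orthogonal dictionaries, where about 32% of irrelevant features survive (Yee and Atchadé, 2015), and for i.i.d. Gaussian dictionaries (Xiao and Slock, 2026). Fang and Ghosh (2022) treat a fully Bayesian version. Adaptation to linear structure is known for GPs with a prior on projections (Tokdar et al., 2010; Odin et al., 2024) and for penalized neural networks (Barron, 1994; Bach, 2017). These methods build in either the subspace or a complexity penalty.

We make three contributions. All concern the two kernel families and the sampling model of Section 2, with $d$ fixed.

1. We bound the degrees of freedom of the GP by the power $d/(d+1)$ of its log-determinant, up to logarithms. The bound holds simultaneously for all measures that can compete for the maximum, including singular ones. It yields an oracle inequality.

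2. We show that the global maximizer adapts to unknown SDR subspaces, to finite sums of multi-index functions, and to Barron's class. No linearity condition is needed.

3. We determine the exact worst-case exponent. For smoothness $s$ and structural dimension $m$ it is $2s/(2s+m+1)$, whereas the minimax exponent is $2s/(2s+m)$. Thus the marginal likelihood pays for one extra dimension, whatever $d$ is.

The constants and the powers of $\log n$ depend on $d$. We do not give an efficient algorithm for the maximization.

### 1.1 Outline of the Paper

Section 2 defines the estimator and states the results. Section 3 develops the determinant inequalities and gives the proofs. Section 4 discusses parameter inference, and Section 5 concludes.

### 1.2 Notation

Let $\mathcal X=[-1,1]^d$ and $L=\log n$. The norms $\|\cdot\|_\infty$, $\|\cdot\|_P$ and $\|\cdot\|_\mu$ are those of $C(\mathcal X)$, $L^2(P)$ and $L^2(\mu)$. For a function $h$, we write $\mathbf h=(h(x_i))_{i\le n}$ and $\|h\|_n^2=\|\mathbf h\|^2/n$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $d,R,\ell,p_0,\sigma_0,B,s,J$ introduced below. All statements are for $n$ larger than such a constant.

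## 2 Learning the Measure of an Integral Representation

**Condition 1.** In (1), the $x_i$ are i.i.d. from a law $P$ on $\mathcal X$ whose density is at least $p_0>0$. The noise is i.i.d. and independent of the design, $\sigma_0>0$, and $|f|\le B$.

Fix a closed ball $\mathcal Z\subset\mathbb R^d$ of radius $R>0$ centered at the origin. We consider either of the following families.

**(G) Gaussian convolutions.** In (2), $\kappa(x,z)=\exp(-\|x-z\|^2/2\ell^2)$ with a fixed $\ell>0$, and $\mu$ is any finite measure on $\mathcal Z$.

**(S) Stationary kernels.** Here $\kappa_\mu(x,x')=\int\cos(z^\top(x-x'))\,d\mu(z)$, and $\mu$ is any finite symmetric measure on $\mathcal Z$.

Both can be written as (2) with

$$\kappa(x,z)=a(x)\,\phi(x^\top z).$$

For (S), take $a=1$ and $\phi=\cos+\sin$. For (G), take $a(x)=\exp(-\|x\|^2/2\ell^2)$ and $\phi=\exp$, after rescaling $\mathcal Z$ and reweighting $\mu$. We use this form from now on. In both cases $\phi^{(j)}(0)=\pm1$ for all $j$.

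The working model has noise variance $\sigma^2$ and prior $\mathcal{GP}(0,\sigma^2\kappa_\mu)$. Since the mass of $\mu$ is free, the factor $\sigma^2$ is only a parameterization. Let $\mathbf K_\mu=[\kappa_\mu(x_i,x_j)]$. Twice the negative log marginal likelihood is, up to a constant,

$$\mathcal L(\mu,\sigma^2)=n\log\sigma^2+F_n(\mu)+Q(\mu)/\sigma^2,$$

where

$$F_n(\mu)=\log\det(\mathbf I+\mathbf K_\mu),\qquad Q(\mu)=\mathbf y^\top(\mathbf I+\mathbf K_\mu)^{-1}\mathbf y.$$

Let $(\hat\mu,\hat\sigma^2)$ minimize $\mathcal L$ to within $\Delta$, over all $\mu$ in the family and all $\sigma^2\ge1/n$. We take $\Delta\le1$ unless stated otherwise. Let $\hat f$ be the resulting posterior mean, and let $\tilde f$ be $\hat f$ clipped to $[-B,B]$.

### 2.1 Characterizing the Risk

The degrees of freedom $\operatorname{df}(\mu)=\operatorname{tr}[\mathbf K_\mu(\mathbf I+\mathbf K_\mu)^{-1}]$ never exceed $F_n(\mu)$. For general covariance matrices the two can be of the same order. In our families they cannot, once $F_n(\mu)$ exceeds a power of $\log n$.

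**Theorem 1.** *Under Condition 1, with probability at least $1-1/n$, every $\mu$ in the family with $F_n(\mu)\le nL^2$ satisfies*

$$\operatorname{df}(\mu)\le CL^d\,(1+F_n(\mu))^{d/(d+1)}.$$

The log-determinant therefore charges more for a degree of freedom than can be gained by fitting noise with it. The risk is controlled by the noiseless objective

$$\mathcal R_n(f)=\inf_\mu\left\{\mathbf f^\top(\mathbf I+\mathbf K_\mu)^{-1}\mathbf f+F_n(\mu)\right\}.$$

**Theorem 2.** *Assume Condition 1 and $0\le\Delta\le n$. With probability at least $1-C/n$,*

$$\|\hat f-f\|_n^2+\|\tilde f-f\|_P^2+\frac{F_n(\hat\mu)}n\le\frac Cn\left(\mathcal R_n(f)+\Delta+L^{(d+1)(d+2)}\right).$$

### 2.2 Adaptation to Sufficient Dimension Reduction Subspaces

Let $\mathcal F(s,m)$ consist of the functions $g(\mathbf S^\top x)$, where $\mathbf S\in\mathbb R^{d\times m}$ has orthonormal columns and $g$ has Hölder norm $\|g\|_{C^s(\mathbb R^m)}\le B$. For such a regression function, the span of $\mathbf S$ is an SDR subspace.

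Let $\mathcal B$ be the class of Barron (1993). It consists of the functions $\operatorname{Re}\int e^{i\omega^\top x}d\eta(\omega)$, where $\eta$ is a complex measure with $\int(1+\|\omega\|)\,d|\eta|\le B$.

**Theorem 3.** *Assume Condition 1, and let $\mathcal E=\|\hat f-f\|_n^2+\|\tilde f-f\|_P^2$.*

*(a) For every fixed measurable $f$, $\mathcal E\to0$ in probability.*

*(b) Let $s>0$ and $1\le m\le d$. If $f$ is a sum of $J$ functions from $\mathcal F(s,m)$, then with probability at least $1-C/n$,*

$$\mathcal E\le C\,(L^{d+1}/n)^{2s/(2s+m+1)}.$$

*(c) If $f\in\mathcal B$, then with probability at least $1-C/n$, $\mathcal E\le C\,(L^{d+3}/n)^{1/2}$.*

The estimator is given none of $s$, $m$, $J$ or the subspaces. Since $\|\hat{\mathbf f}\|\le\|\mathbf y\|$ and $|\tilde f|\le B$, the bounds in (b) and (c) also hold in expectation.

The subspace can be recovered by the usual outer product of gradients (Xia et al., 2002). Fix a smooth probability density $\psi$ supported in $\mathcal X$, put $\psi_L(x)=L^d\psi(Lx)$, and define

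$$\hat{\mathbf M}=\int_{(1-1/L)\mathcal X}\nabla(\tilde f*\psi_L)\,\nabla(\tilde f*\psi_L)^\top dx.$$

**Corollary 1.** *Assume Condition 1. Fix $f=g(\mathbf S^\top x)\in\mathcal F(s,m)$ with $s>1$, and suppose $\int_{\mathcal X}\nabla f\nabla f^\top dx$ has rank $m$. With probability tending to one, exactly $m$ eigenvalues of $\hat{\mathbf M}$ exceed $1/L$. The projection onto their eigenspace is then within $O\big(L\,(L^{d+1}/n)^{s/(2s+m+1)}\big)$ of $\mathbf S\mathbf S^\top$.*

### 2.3 Lower Bounds

The extra dimension in Theorem 3(b) is a property of the estimator.

**Theorem 4.** *Assume Condition 1, $s>0$ and $1\le m\le d$. For every large $n$ there is an $f\in\mathcal F(s,m)$ for which, with probability at least $1-C/n$,*

$$\|\tilde f-f\|_P^2\ge L^{-C}\,n^{-2s/(2s+m+1)}.$$

If the parameters of a centered GP are chosen without the response, its posterior mean is linear in $\mathbf y$. The next bound is of a standard type (Donoho and Johnstone, 1998).

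**Proposition 1.** *Let $P$ be uniform. Every estimator with fitted values $\mathbf A\mathbf y$, where $\mathbf A$ depends only on the design, satisfies*

$$\sup_{f\in\mathcal F(s,1)}\frac1n\,\mathbb E\|\mathbf A\mathbf y-\mathbf f\|^2\ge c\,n^{-2s/(2s+d)}.$$

*The same bound with $s=1$ holds over $\mathcal B$.*

Learning $\mu$ thus improves the worst-case in-sample risk of every such GP by a power of $n$, on $\mathcal F(s,m)$ when $m+1<d$ and on $\mathcal B$ when $d>2$.

## 3 Theoretical Underpinnings and Proofs

We first collect some standard tools. We then prove two inequalities for a determinant formed from the moments of $\mu$, and compare that determinant with $F_n(\mu)$. An approximation lemma completes the preparation.

### 3.1 Weight Space and Finite Sums

For $w\in L^2(\mu)$, put $Tw(x)=\int\phi(x^\top z)w(z)\,d\mu(z)$. The ridge identity states that

$$\mathbf u^\top(\mathbf I+\mathbf K_\mu)^{-1}\mathbf u=\min_w\Big\{\sum_i\big(u_i-a(x_i)Tw(x_i)\big)^2+\|w\|_\mu^2\Big\}. \tag{3}$$

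For $\mathbf u=\mathbf y$, the minimizer $w$ gives the posterior mean $a\,Tw$. Wipf and Nagarajan (2008) used this identity to interpret the marginal likelihood as a penalty.

Let $M=n^2$. Let $\phi_M$ be the Taylor polynomial of $\phi$ of degree $M$, and define $T_M$ as $T$ with $\phi_M$ in place of $\phi$. For $k\ge1$, put

$$\mathcal G_k=\Big\{x\mapsto\sum_{j\le k}b_j\,\phi_M(x^\top z_j):\ b_j\in\mathbb R,\ z_j\in\mathbb R^d\Big\}.$$

Let $\mathcal C_k^U$ consist of the functions $ag$, $g\in\mathcal G_k$, clipped to $[-U,U]$. We use five known results.

- **(T1)** If $g_\theta(x)$ is a polynomial of degree at most $D$ in $\theta\in\mathbb R^p$ for each $x$, then the sets $\{g_\theta>0\}$ have VC dimension at most $2p\log_2(12D)$ (Anthony and Bartlett, 1999, Theorem 8.3).

- **(T2)** A class with values in $[-U,U]$ and pseudo-dimension $V\ge1$ has an $\varepsilon$-net of size at most $(CU/\varepsilon)^{CV}$ in $L^2$ of any probability measure, for $0<\varepsilon\le U$ (Haussler, 1992).

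- **(T3)** For a class of sets of VC dimension $V\ge1$, with probability at least $1-1/n$, every member containing no design point has $P$-measure at most $CVL/n$ (Haussler and Welzl, 1987).

- **(T4)** Suppose a class is bounded by $U$, and its $L^2$ covering numbers at radius $\sqrt2\varepsilon/24$ are at most $\mathcal N$ for all empirical measures. The probability that some member has $\|h\|_P>2\|h\|_n+\varepsilon$ is at most $3\mathcal N e^{-n\varepsilon^2/(288U^2)}$ (Györfi et al., 2002, Theorem 11.2).

- **(T5)** If $E\subset\mathcal X$ omits at most a fraction $\delta<1$ of the volume, then every polynomial $p$ of degree at most $D$ satisfies (Brudnyi and Ganzburg, 1973)

$$\|p\|_\infty\le\left(\frac{1+\delta^{1/(2d)}}{1-\delta^{1/(2d)}}\right)^{D}\sup_E|p|.$$

By (T1), the sets $\{g^2>t\}$ with $g\in\mathcal G_k$ and $t\in\mathbb R$ have VC dimension at most $CkL$. The pseudo-dimension of $\mathcal C_k^U$ obeys the same bound. By (T2), for $U\in\{B,n\}$,

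$$\mathcal C_k^U\text{ has an }n^{-2}\text{-net of cardinality at most }e^{CkL^2}\text{ in }L^2\text{ of any probability measure.} \tag{4}$$

### 3.2 Moment Determinants

For $r>0$, define

$$\mathbf v_r(z)=\left(\frac{r^{|\alpha|}z^\alpha}{|\alpha|!}\right)_{|\alpha|\le M}\in\mathbb R^N,\qquad \Phi_r(\mu)=\log\det\Big(\mathbf I+\int\mathbf v_r\mathbf v_r^\top d\mu\Big).$$

Here $N\le(n^2+1)^d$. We fix $\rho=2d$ and $\tau=n^{-d-2}$.

The next lemma is the central step. Its proof multiplies an extremal polynomial by a monomial, as in Zaharjuta's (1975) treatment of Chebyshev constants. It then averages over monomials of a given degree, as in the local LYM inequality.

**Lemma 1.** *For every finite measure $\mu$ on $\mathcal Z$:*

*(i) $\Phi_\rho(2\mu)-\Phi_\rho(\mu)\le C\,(1+\Phi_\rho(\mu))^{d/(d+1)}$.*

*(ii) $\Phi_\rho(\mu)\le C\lambda^d\,(1+\Phi_{\rho/\lambda}(\mu))$ for every integer $\lambda\ge eR\rho+1$.*

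*Proof.* Order the multi-indices by degree, and lexicographically within each degree. This order $\prec$ is preserved by addition. Write $c_j=r^j/j!$. The Cholesky factorization gives $\Phi_r(\mu)=\sum_\alpha u_\alpha(r,\mu)$, where

$$e^{u_\alpha(r,\mu)}=\min_p\Big\{\sum_{\beta\preceq\alpha}p_\beta^2\,\frac{c_{|\alpha|}^2}{c_{|\beta|}^2}+c_{|\alpha|}^2\int p^2d\mu\Big\}. \tag{5}$$

The minimum is over polynomials $p=\sum_{\beta\preceq\alpha}p_\beta z^\beta$ with $p_\alpha=1$. In particular $u_\alpha\ge0$.

Let $c_j'=r'^j/j!$. Suppose that $A>0$ and the integers $j,t\ge1$ satisfy $j+t\le M$ and

$$r'j\le r(j+t),\qquad \sqrt A\,R^tc'_{j+t}\le c_j. \tag{6}$$

The first inequality implies $r'/(l+t)\le r/l$ for $1\le l\le j$. Hence

$$c'_{j+t}/c'_{i+t}\le c_j/c_i\qquad(0\le i\le j). \tag{7}$$

Let $|\alpha|=j$ and $|\gamma|=t$, and let $p$ attain (5). Then $z^\gamma p$ is admissible for $\alpha+\gamma$. Inequality (7) controls its coefficient term. Since $|z^\gamma|\le R^t$, the second inequality in (6) controls its integral term. Therefore

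$$u_{\alpha+\gamma}(r',A\mu)\le u_\alpha(r,\mu).$$

There are $n_j=\binom{j+d-1}{d-1}$ multi-indices of degree $j$. Take $\alpha$ uniform among them, and increase its $l$-th coordinate by one with probability $(\alpha_l+1)/(j+d)$. Each $\beta$ of degree $j+1$ is then obtained with probability $\sum_l\beta_l/((j+d)n_j)=1/n_{j+1}$. After $t$ such steps the multi-index is uniform in degree $j+t$. Writing $U_j=\sum_{|\alpha|=j}u_\alpha$, we conclude that (6) implies

$$U_{j+t}(r',A\mu)\le\frac{n_{j+t}}{n_j}\,U_j(r,\mu). \tag{8}$$

We set $U_j=0$ for $j>M$.

For (i), take $r=r'=\rho$, $A=2$ and $t=1$. Then (6) holds for $j\ge\sqrt2R\rho$, and $n_{j+1}/n_j\le1+d/j$. Let $D\ge\sqrt2R\rho$ be an integer. The leading block of degrees at most $D$ has size at most $(D+1)^d$, so doubling $\mu$ increases its log-determinant by at most $(D+1)^d$. Applying (8) to the higher degrees gives

$$\Phi_\rho(2\mu)-\Phi_\rho(\mu)\le(D+1)^d+U_D(\rho,\mu)+\frac dD\,\Phi_\rho(\mu).$$

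Put $D_0=\lceil\sqrt2R\rho+\Phi_\rho(\mu)^{1/(d+1)}\rceil$. Some $D\in[D_0,2D_0)$ has $U_D(\rho,\mu)\le\Phi_\rho(\mu)/D_0$. This choice proves (i).

For (ii), take $r=\rho/\lambda$, $r'=\rho$ and $A=1$. Given a degree $i\ge\lambda$, let $j=\lfloor i/\lambda\rfloor$ and $t=i-j\ge\lambda-1$. The first inequality in (6) holds. By (7), $R^tc'_{j+t}\le c_j(R\rho)^t/t!\le c_j$, so the second holds too. Moreover $n_i/n_j\le(2\lambda)^{d-1}$, and each $j$ arises from at most $\lambda$ degrees $i$. These degrees therefore contribute at most $C\lambda^d\Phi_{\rho/\lambda}(\mu)$.

At most $\lambda^d$ multi-indices have degree below $\lambda$. Each contributes at most

$$\log\big(1+e^{2R\rho}\mu(\mathcal Z)\big)\le2R\rho+u_0\le2R\rho+\Phi_{\rho/\lambda}(\mu),$$

where $u_0=\log(1+\mu(\mathcal Z))$. This proves (ii). ∎

To each $\mathbf v\in\mathbb R^N$ associate the polynomial

$$p_{\mathbf v}(x)=\sum_{|\alpha|\le M}\phi^{(|\alpha|)}(0)\,\frac{|\alpha|!}{\alpha!}\,\rho^{-|\alpha|}\,v_\alpha x^\alpha .$$

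The vector $\mathbf v_\rho(z)$ corresponds to $\phi_M(x^\top z)$, and $\int\mathbf v_\rho w\,d\mu$ corresponds to $T_Mw$. By the multinomial theorem, the part of $p_{\mathbf v}$ of degree $j$ is bounded on $\mathcal X$ by $2^{-j}\|\mathbf v\|$. Writing $p^{\le D}$ for the truncation of $p$ at degree $D$, we get

$$\|p_{\mathbf v}\|_\infty\le2\|\mathbf v\|,\qquad\|p_{\mathbf v}-p_{\mathbf v}^{\le D}\|_\infty\le2^{-D}\|\mathbf v\|. \tag{9}$$

We now combine Lemma 1 with the volume sampling argument of Deshpande et al. (2006).

**Lemma 2.** *Suppose $\Phi_\rho(\mu)\le n^{3/2}$. There are points $z_1,\dots,z_k$ with*

$$1\le k\le C\big(\Phi_\rho(\mu)^{d/(d+1)}+L^d\big)$$

*such that, for every $w\in L^2(\mu)$, some $g\in\operatorname{span}\{\phi_M(x^\top z_j)\}$ satisfies*

$$\|Tw-T_Mw\|_\infty\le\tau\|w\|_\mu,\qquad\|T_Mw-g\|_\infty\le\tau\|w\|_\mu.$$

*Proof.* We have $\mu(\mathcal Z)\le e^{n^{3/2}}$, while $|\phi-\phi_M|\le e^{-n^2}$ on $[-R\sqrt d,R\sqrt d]$. This gives the first bound.

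Let $A$ be the least power of two exceeding $4(N+1)/\tau^2$. Let $e_k$ be the $k$-th elementary symmetric function of the eigenvalues of $\int\mathbf v_\rho\mathbf v_\rho^\top d\mu$. Then $e^{\Phi_\rho(A\mu)}=\sum_{k=0}^NA^ke_k$. Choose $k$ to maximize $A^ke_k$, so that $e_k>0$ and $e_{k+1}\le e_k/A$.

Let $V(z_1,\dots,z_k)$ be the Gram determinant of the vectors $\mathbf v_\rho(z_j)$. Let $W(z_1,\dots,z_k)$ be the $\mu$-integral of the squared distance from $\mathbf v_\rho(z)$ to their span. The Cauchy–Binet formula gives

$$k!\,e_k=\int V\,d\mu^{\otimes k},\qquad(k+1)!\,e_{k+1}=\int VW\,d\mu^{\otimes k}.$$

Some tuple therefore has $W\le(k+1)/A\le\tau^2/4$. By Cauchy–Schwarz, $\int\mathbf v_\rho w\,d\mu$ lies within $\tau\|w\|_\mu/2$ of its span. The second bound follows from (9).

It remains to bound $k$. Its maximality gives $e^{\Phi_\rho(2A\mu)}\ge2^kA^ke_k\ge2^ke^{\Phi_\rho(A\mu)}/(N+1)$. By Lemma 1(i),

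$$k\le C\,(1+\Phi_\rho(A\mu))^{d/(d+1)}+CL.$$

Lemma 1(i) also shows that doubling a measure increases $(1+\Phi_\rho)^{1/(d+1)}$ by at most $C$. There are $\log_2A\le CL$ doublings between $\mu$ and $A\mu$, and the bound follows. If $k=0$, add an arbitrary point. ∎

Lemmas 1 and 2 hold with the same proofs, and the same $\rho$, $M$ and $\tau$, for measures on $\mathbb R^m$ with $m\le d$. The exponents then have $m$ in place of $d$.

### 3.3 From Moments to the Sample

A measure could conceivably have a large moment determinant that the design does not see. The next lemma excludes this.

**Lemma 3.** *Under Condition 1, with probability at least $1-1/n$, every $\mu$ with $F_n(\mu)\le nL^2$ satisfies*

$$\Phi_\rho(\mu)\le CL^d\,(1+F_n(\mu)). \tag{10}$$

*Proof.* We first prove (10) for all $\mu$ with $\Phi_\rho(\mu)\le\Phi_*:=n^{1+1/(2d)}$. For these, Lemma 2 gives $k\le k_*:=\lceil Cn^{1-1/(2d+2)}\rceil$. By (T3), with probability at least $1-1/n$, every $g\in\mathcal G_{k_*}$ satisfies

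$$P\big(|g|>\max_i|g(x_i)|\big)\le Ck_*L^2/n\le n^{-c}.$$

We work on this event. Since the density is bounded below, (T5) applies to the complement of each such set with a factor $2^{\vartheta D}$, for a common $\vartheta\le n^{-c}$. Define the quadratic forms

$$q_n(w)=\sum_i\big(a(x_i)Tw(x_i)\big)^2,\qquad q^{(r)}(w)=\Big\|\int\mathbf v_rw\,d\mu\Big\|^2.$$

*Step 1: the sample controls the supremum.* Let $\|w\|_\mu=1$ and $h=T_Mw$. Put

$$u=C\sqrt{q_n(w)}+3\tau,\qquad\Lambda=2\sqrt{q^{(\rho)}(w)}+\tau.$$

Since $a\ge c$, applying the event above to the function $g$ of Lemma 2 shows that $|h|\le u$ on a set to which (T5) applies.

If $\Lambda>u$, take $D=\lceil\log_2(\Lambda/u)\rceil$. Then $\|h-h^{\le D}\|_\infty\le u$ by (9), and

$$\|h\|_\infty\le u+2^{\vartheta D}\cdot2u\le5u^{1-\vartheta}\Lambda^\vartheta.$$

If $\Lambda\le u$, the last bound follows from $\|h\|_\infty\le\Lambda$. As $u,\Lambda\ge\tau$, in both cases

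$$\|Tw\|_\infty^2\le C\,\big(q_n(w)+\tau^2\big)^{1-\vartheta}\big(q^{(\rho)}(w)+\tau^2\big)^{\vartheta}. \tag{11}$$

*Step 2: the supremum controls the moments.* We use the classical mollifier formed by convolving boxes (Hörmander, 1983, Section 1.3). Let $b=\min\{1,1/(R\sqrt d)\}$, $H=\sum_{j\le M}1/j$ and $b_j=b/(jH)$. Let $\xi\in[-b,b]^d$ have independent coordinates, each a sum of independent uniform variables on $[-b_j,b_j]$, $j\le M$.

Averaging a derivative over $[-b_j,b_j]$ gives a difference quotient of norm at most $1/b_j$. Hence

$$|\mathbb E\,\partial^\alpha Tw(\xi)|\le\alpha!\,(H/b)^{|\alpha|}\,\|Tw\|_\infty\qquad(|\alpha|\le M).$$

Put $\chi(z)=\mathbb E\,\phi(\xi^\top z)$. Since $\xi$ is symmetric, $\chi(z)$ equals $\mathbb E\cosh(\xi^\top z)$ in (G) and $\mathbb E\cos(\xi^\top z)$ in (S). In both cases $\chi\ge1/2$ on $\mathcal Z$, and $\mathbb E\,\phi^{(j)}(\xi^\top z)=\phi^{(j)}(0)\chi(z)$. Thus

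$$\mathbb E\,\partial^\alpha Tw(\xi)=\pm\int z^\alpha\chi w\,d\mu.$$

Choose an integer $\lambda\le CL$ with $\lambda\ge eR\rho+1$ and $r:=\rho/\lambda\le b/(2H)$. Then

$$q^{(r)}(\chi w)\le\sum_\alpha4^{-|\alpha|}\,\|Tw\|_\infty^2\le C\|Tw\|_\infty^2. \tag{12}$$

*Step 3: determinants.* For a sufficiently large constant $C_1\ge1$, define

$$A_0(w)=\|w\|_\mu^2+q^{(r)}(\chi w)/C_1,$$

$$A_1(w)=(1+\tau^2)\|w\|_\mu^2+q_n(w),\qquad A_2(w)=(1+\tau^2)\|w\|_\mu^2+q^{(\rho)}(w).$$

By (11), (12), Hölder's inequality and homogeneity, $A_0(w)\le A_1(w)^{1-\vartheta}A_2(w)^\vartheta$ for all $w$.

Restrict these forms to the span in $L^2(\mu)$ of the functions $z^\alpha$, $\chi z^\alpha$ and $\kappa(x_i,\cdot)$. Its dimension is at most $2N+n\le\tau^{-2}$. In a basis that diagonalizes both $A_1$ and $A_2$, Hadamard's inequality gives

$$\det A_0\le(\det A_1)^{1-\vartheta}(\det A_2)^\vartheta.$$

The exponents sum to one, so this holds in every basis. In an orthonormal basis it yields

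$$\Phi_r(\chi^2\mu/C_1)\le F_n(\mu)+\vartheta\,\Phi_\rho(\mu)+1.$$

The left side is at least $\Phi_r(\mu)/(4C_1)$, because $\chi\ge1/2$ and $t\mapsto\Phi_r(t\mu)$ is concave and vanishes at zero. Lemma 1(ii) now gives

$$\Phi_\rho(\mu)\le CL^d\big(1+F_n(\mu)+\vartheta\,\Phi_\rho(\mu)\big).$$

Since $CL^d\vartheta\le1/2$, this proves (10) when $\Phi_\rho(\mu)\le\Phi_*$.

Finally, suppose $\Phi_\rho(\mu)>\Phi_*$. Choose $t<1$ with $\Phi_\rho(t\mu)=\Phi_*$. Then $F_n(\mu)\ge F_n(t\mu)\ge\Phi_*/(CL^d)-1>nL^2$, so $\mu$ does not satisfy the hypothesis. ∎

### 3.4 Approximation along a Subspace

For a finite sum $g=\sum_jb_j\kappa(\cdot,z_j)$ with $z_j\in\mathcal Z$, define its cost to be $\sum_j\log(2+nb_j^2)$. Take $\mu=\sum_jb_j^2\delta_{z_j}$, and add its reflection in case (S). By (3) and the subadditivity of $\log\det(\mathbf I+\cdot)$,

$$\mathcal R_n(f)\le\|\mathbf f-\mathbf g\|^2+C\operatorname{cost}(g). \tag{13}$$

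**Lemma 4.** *Let $\mathbf S\in\mathbb R^{d\times m}$ have orthonormal columns, and let $1\le\Omega\le2n$. Let $\eta$ be a complex measure on $\{\omega\in\mathbb R^m:\|\omega\|\le\Omega\}$ with total variation at most $n^{d+1}$. Then $h(x)=\operatorname{Re}\int e^{i\omega^\top\mathbf S^\top x}d\eta(\omega)$ is uniformly within $n^{-2}$ of a finite sum of cost at most $C(\Omega+L)^{m+1}L^{d+1}$.*

*Proof.* Let $r=\min\{1,R/(2\sqrt d)\}$, and let $l_0,\dots,l_D$ be the Lagrange polynomials for the nodes $t_j=jr/D$. Take complex $u,\zeta$ with $|u|\le\sqrt d$ and $|\zeta|\le\Omega$. The Hermite–Genocchi remainder formula gives

$$\Big|e^{u\zeta}-\sum_jl_j(\zeta)e^{ut_j}\Big|\le\frac{(2\sqrt d\,\Omega)^{D+1}e^{\sqrt d\,\Omega}}{(D+1)!}.$$

Also $|l_j(\zeta)|\le(4e\Omega/r)^D$, since $j!(D-j)!\ge(D/2e)^D$. Now multiply over $m$ coordinates, and let $t$ range over the product grid. For $D\ge C\Omega$, and vectors $u,\zeta\in\mathbb C^m$ whose coordinates obey the same bounds,

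$$\Big|e^{u^\top\zeta}-\sum_tl_t(\zeta)e^{u^\top t}\Big|\le e^{-D},\qquad|l_t(\zeta)|\le e^{CDL}. \tag{14}$$

The grid has $(D+1)^m$ points, and $\|\mathbf St\|\le R/2$. Take $D=\lceil C(\Omega+L)\rceil$.

In case (S), set $u=i\mathbf S^\top x$ and $\zeta=\omega$, integrate against $\eta$, and take real parts. This approximates $h$ to within $n^{-3}$ by a combination of the functions $\phi(\pm x^\top\mathbf St)$.

In case (G), set $u=\mathbf S^\top x$ and $\zeta=i\omega$. This approximates $h$ to within $n^{-3}$ by a real combination $h_1$ of the functions $e^{x^\top\mathbf St}$. We must still supply the factor $a$. We have $1/a(x)=\mathbb E\,e^{x^\top\zeta}$ for $\zeta\sim\mathcal N(0,\ell^{-2}\mathbf I)$, and the event $\|\zeta\|>L$ contributes at most $e^{-cL^2}$. Apply (14) in dimension $d$, with $L$ in place of $\Omega$ and with degree $\lceil CL\rceil$. This gives a sum $h_2$ of at most $CL^d$ exponentials $e^{x^\top z}$, $\|z\|\le R/2$, with $\|ah_2-1\|_\infty\le n^{-d-4}$. The product $ah_1h_2$ is the required sum.

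In either case there are at most $CD^mL^d$ terms, with coefficients bounded by $e^{CDL}$. ∎

### 3.5 Proof of Theorems

*Proof of Theorem 1.* Work on the event of Lemma 3. By Lemma 2, the vectors $(a(x_i)Tw(x_i))_i$ with $\|w\|_\mu\le1$ lie within $2\tau\sqrt n$ of one subspace of dimension at most

$$k\le CL^d\,(1+F_n(\mu))^{d/(d+1)}. \tag{15}$$

All but $k$ eigenvalues of $\mathbf K_\mu$ are therefore at most $4n\tau^2$, and $\operatorname{df}(\mu)\le k+1$. ∎

*Proof of Theorem 2.* Let $E=\|\boldsymbol\epsilon\|^2$. For a vector $\mathbf v$ depending only on the design, the Gaussian moment generating function gives

$$\Pr\big(2\boldsymbol\epsilon^\top\mathbf v-\tfrac12\|\mathbf v\|^2>4\sigma_0^2t\big)\le e^{-t}. \tag{16}$$

Combine (4) with (16) and (T4), and take a union bound over $k\le n$. With probability at least $1-C/n$, the event of Lemma 3 holds, $n\sigma_0^2/2\le E\le2n\sigma_0^2$, and for all $k\le n$,

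$$2\boldsymbol\epsilon^\top(\mathbf h-\mathbf f)\le\tfrac12\|\mathbf h-\mathbf f\|^2+CkL^2\qquad(h\in\mathcal C_k^n), \tag{17}$$

$$\|h-f\|_P^2\le8\|h-f\|_n^2+CkL^2/n\qquad(h\in\mathcal C_k^B). \tag{18}$$

*Comparison with an oracle.* Put $\mathcal R=\mathcal R_n(f)+\Delta+L$. Taking $\mu=0$ shows that $\mathcal R\le Cn$. Choose $\mu_0$, depending only on the design, that attains $\mathcal R_n(f)$ to within one. Let $w_0$ be the minimizer in (3) for $\mu_0$ and $\mathbf u=\mathbf f$.

Use $w_0$ in (3) for $\mathbf u=\mathbf y$, and bound the cross term by (16). Outside a further event of probability $1/n$, this gives $Q(\mu_0)\le E+C\mathcal R$. Comparing with $(\mu_0,E/n)$, we obtain

$$\mathcal L(\hat\mu,\hat\sigma^2)\le n\log(E/n)+n+C\mathcal R.$$

Write $\hat F=F_n(\hat\mu)$ and $\hat Q=Q(\hat\mu)$. Since $\hat\sigma^2\ge1/n$, it follows that $\hat F\le nL+Cn\le nL^2$. Also $n\log\sigma^2+\hat Q/\sigma^2\ge n\log(\hat Q/n)+n$ for every $\sigma^2$. Hence

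$$n\log(\hat Q/E)+\hat F\le C\mathcal R. \tag{19}$$

*The gain from fitting noise.* Write $\hat f=a\,T\hat w$. By (3),

$$\|\mathbf y-\hat{\mathbf f}\|^2+\|\hat w\|_{\hat\mu}^2=\hat Q\le\|\mathbf y\|^2\le Cn.$$

By Lemmas 2 and 3, $\hat f$ is uniformly within $n^{-2}$ of $ag$ for some $g\in\mathcal G_k$, where $k\le n$ satisfies (15) for $\hat\mu$. Clipping $ag$ at $n$ does not change it on the design. Put

$$u=\tfrac12\|\hat{\mathbf f}-\mathbf f\|^2,\qquad v=CL^{d+2}(1+\hat F)^{d/(d+1)}.$$

Then (17) gives $\hat Q\ge\|\mathbf y-\hat{\mathbf f}\|^2\ge E+u-v$. Since $u\le Cn$ and $v=o(n)$,

$$n\log(\hat Q/E)\ge n\log(1+u/E)+n\log(1-v/E)\ge cu-Cv.$$

By (19), $cu+\hat F\le C\mathcal R+Cv$. Young's inequality gives $Cv\le\hat F/2+CL^{(d+1)(d+2)}$. Therefore

$$u+\hat F+v\le C\big(\mathcal R+L^{(d+1)(d+2)}\big).$$

Finally, clipping at $B$ does not increase the in-sample error. Applying (18) to the clipped $ag$ bounds $\|\tilde f-f\|_P^2$ by $C(u+v)/n$. ∎

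*Proof of Theorem 3.* By Theorem 2, it suffices to bound $\mathcal R_n(f)$.

(a) Finite trigonometric sums are dense in $L^2(P)$. For any fixed such sum $h$, Lemma 4 and (13) give $\mathcal R_n(f)/n\le2\|f-h\|_n^2+o(1)$. The law of large numbers finishes the proof.

(b) Consider one summand $g(\mathbf S^\top x)$. Multiply $g$ by a fixed smooth compactly supported function equal to one on the ball of radius $\sqrt d$. Convolve the result with $\Omega^mK(\Omega\,\cdot)$, where the Fourier transform of $K$ is smooth, even, supported in the unit ball, and equal to one near the origin.

The uniform error is at most $C\Omega^{-s}$. The spectral measure is supported in the ball of radius $\Omega$ and has total variation at most $C\Omega^m$. For $L\le\Omega\le n$, Lemma 4 and (13) give

$$\mathcal R_n(f)\le Cn\Omega^{-2s}+C\Omega^{m+1}L^{d+1}.$$

Take $\Omega=(n/L^{d+1})^{1/(2s+m+1)}$.

(c) We use a weighted form of the sampling argument of Maurey and Barron (see Barron, 1993). Write $d\eta=e^{i\theta}d|\eta|$. Frequencies with $\|\omega\|>n$ contribute at most $B/n$ to $f$. On the others, draw a Poisson process $\{\omega_j\}$ with intensity $t\,d|\eta|/(1+\|\omega\|)$, where $t=(n/L^{d+3})^{1/2}$. Put

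$$h(x)=t^{-1}\sum_j(1+\|\omega_j\|)\cos\big(\omega_j^\top x+\theta(\omega_j)\big).$$

The mean of $h(x)$ is within $B/n$ of $f(x)$, and its variance is at most $B/t$. Also $\mathbb E\sum_j(1+\|\omega_j\|)^2\le Bt$. By Markov's inequality, for each design some realization satisfies

$$\|\mathbf f-\mathbf h\|^2\le Cn/t,\qquad\sum_j(1+\|\omega_j\|)^2\le Ct.$$

Apply Lemma 4 to each cosine, with $m=1$ and $\Omega=1+\|\omega_j\|$. The total cost is at most $CtL^{d+3}$, and the added error is at most $1/n$. Hence $\mathcal R_n(f)\le C(nL^{d+3})^{1/2}$. ∎

*Proof of Corollary 1.* Let $\hat{\mathcal J}$ map $v\in\mathbb R^d$ to $v^\top\nabla(\tilde f*\psi_L)\in L^2((1-1/L)\mathcal X)$, so that $\hat{\mathbf M}=\hat{\mathcal J}^*\hat{\mathcal J}$. Define $\mathcal J$ in the same way from $f$. Young's convolution inequality and the lower bound on the density give $\|\hat{\mathcal J}-\mathcal J\|=O(L\|\tilde f-f\|_P)$.

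The map $\mathcal J$ vanishes on the orthogonal complement of the span of $\mathbf S$, and $\mathcal J^*\mathcal J\to\int_{\mathcal X}\nabla f\nabla f^\top dx$. For large $n$, it therefore has exactly $m$ nonzero singular values, all bounded away from zero. The claim follows from Theorem 3(b) and the perturbation bounds of Weyl and Wedin. ∎

*Proof of Theorem 4.* Write $x=(x',x'')$ and $z=(z',z'')$ with $x',z'\in\mathbb R^m$, and consider $f(x)=g(x')$. By Lemma 3 and the proofs of Theorems 2 and 3(b), with probability at least $1-C/n$,

$$\Phi_\rho(\hat\mu)\le L^Cn^{(m+1)/(2s+m+1)},\qquad\|\hat w\|_{\hat\mu}\le C\sqrt n.$$

The constants do not depend on $g$.

Fix $x''$. The slice $\hat f(\cdot,x'')$ can be written as $a(x')\int\phi(x'^\top z')w'(z)\,d\hat\mu(z)$ with $\|w'\|_{\hat\mu}\le C\sqrt n$. In (G), this follows by factoring the exponential. In (S), it follows from $\phi(u+v)=\phi(u)\cos v+\phi(-u)\sin v$ and the symmetry of $\hat\mu$. Replacing $w'$ by its conditional mean given $z'$ expresses the slice through the marginal $\mu'$ of $\hat\mu$ on $\mathbb R^m$.

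The moment matrix of $\mu'$ is a principal submatrix of that of $\hat\mu$, so $\Phi_\rho(\mu')\le\Phi_\rho(\hat\mu)$. Apply Lemma 2 and (4) in dimension $m$. Every slice of $\tilde f$ then lies within $Cn^{-2}$, in $L^2([-1,1]^m)$, of a deterministic set of at most $e^V$ functions, where

$$V=L^Cn^{m/(2s+m+1)}.$$

This set does not depend on $g$.

For small $\varepsilon$, the Hölder ball contains $\exp(c\varepsilon^{-m/s})$ functions that are $\varepsilon$-separated in $L^2([-1,1]^m)$. This is the usual construction with disjoint bumps (Tsybakov, 2009, Section 2.6). Some $g$ in the ball is therefore at distance at least $cV^{-s/m}$ from the deterministic set, and this distance is much larger than $n^{-2}$. For that $g$, integrating over $x''$ gives $\|\tilde f-f\|_P^2\ge cV^{-2s/m}$. ∎

*Proof of Proposition 1.* Let $\Omega=\lceil n^{1/(2s+d)}\rceil$ and $\delta=c\Omega^{-s}$. The functions $h_\omega=\sqrt2\cos(\pi\omega^\top x)$, $\omega\in\{1,\dots,\Omega\}^d$, are orthonormal in $L^2(P)$. For small $c$, each $\delta h_\omega$ belongs to $\mathcal F(s,1)$, and also to $\mathcal B$ if $s=1$.

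Put $\mathbf G=\delta^2\Omega^{-d}\sum_\omega\mathbf h_\omega\mathbf h_\omega^\top$. Given the design, the expected value of $\|\mathbf A\mathbf y-\mathbf f\|^2$, averaged over $\omega$, is

$$\operatorname{tr}\big[(\mathbf I-\mathbf A)\mathbf G(\mathbf I-\mathbf A)^\top\big]+\sigma_0^2\operatorname{tr}\mathbf A\mathbf A^\top\ge\operatorname{tr}\big[\mathbf G(\mathbf I+\mathbf G/\sigma_0^2)^{-1}\big]\ge\operatorname{tr}\mathbf G-\sigma_0^{-2}\operatorname{tr}\mathbf G^2.$$

We have $\mathbb E\operatorname{tr}\mathbf G=n\delta^2$ and $\mathbb E\operatorname{tr}\mathbf G^2\le\delta^4(4n+n^2\Omega^{-d})$. For small $c$, the right side has expectation at least $n\delta^2/2$. ∎

## 4 Remarks on Parameter Inference

By Carathéodory's theorem, every $\mathbf K_\mu$ is produced by a measure with $O(n^2)$ atoms. The maximization is therefore finite dimensional. Family (G) becomes a relevance vector machine with movable centers. Family (S) becomes a sparse spectrum GP with free amplitudes and bounded frequencies. The number of atoms needs no tuning. The problem is nonconvex, and Theorem 2 covers a local optimizer only through its optimization error $\Delta$.

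The bound on the spectrum in (S) cannot be dropped. Almost surely, the first coordinates of the $x_i$ are rationally independent. Let $b=\max_i|y_i|$. Kronecker's theorem gives $z\in\mathbb R^d$ with $|y_i-b\cos(z^\top x_i)|\le n^{-2}$ for all $i$. For $\mu=nb^2(\delta_z+\delta_{-z})$, we have $\mathcal L(\mu,1/n)\le-nL+CL$ with high probability. Since $\mathcal L\ge n\log(Q/n)+n$, every near-minimizer then has $\|\mathbf y-\hat{\mathbf f}\|^2\le1$, so it fits the noise.

## 5 Conclusions

For Gaussian convolutions with centers in a fixed ball, and for stationary kernels with bounded spectrum, the marginal likelihood can learn the entire measure of an integral representation consistently. Under Condition 1, its global maximizer adapts to unknown linear structure at a worst-case cost of exactly one extra dimension. The same inequality explains both facts. The log-determinant grows faster than the degrees of freedom, which prevents overfitting and also causes some oversmoothing.

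Two questions remain open. One is whether a less smooth ridge kernel removes the extra dimension while keeping the adaptation. The other is whether a practical ascent method reaches a value of the likelihood good enough for Theorem 2.
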